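# Entries with Four Active Causes Determine NAT Causal Models Stably

Claude

*Autonomous unpublished manuscript*

## Abstract

The structure of a Non-impeding noisy-And Tree (NAT) is extracted from its pairwise causal interaction pattern. When the pattern is taken from an inexact conditional probability table (CPT), some of its bits cannot be read, because reinforcement and undermining give almost the same probability. We ask whether these bits matter to the CPT. They do: two NAT models can agree on all entries with at most three active causes and be opposite on almost all entries. Four active causes always suffice. If two binary NAT models over $n$ causes agree within $\delta$ on entries with at most $k$ active causes, where $4\le k\le n$, then they agree within $500\,n\delta/k$ on all entries. Structures and single-causal probabilities are arbitrary, and the worst-case difference is $\Theta(\min\{1,n\delta/k\})$. Given entries within a known $\delta<1/50$ of a binary NAT model, an $O(n^3)$ algorithm reads at most $n(n+1)/2$ of them and returns a NAT model with error at most $6n\delta$. No method that reads polynomially many entries improves this guarantee by more than a factor $O(\log n)$.

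## Introduction

We consider how much of a NAT model (Xiang 2012) is determined by the CPT entries in which few causes are active. Each pair of causes either reinforces or undermines, and the pattern of these PCI (Pairwise Causal Interaction) bits identifies the NAT (Xiang and Truong 2014). Xiang (2017) recovers the NAT from a full pattern by bipartition of causes. Xiang (2019) extends the method to patterns that have missing bits or match no NAT.

When a CPT is compressed, the bits are inferred from its probabilities (Xiang and Liu 2014). If two causes both almost never produce the effect, or both almost always do, their joint entry hardly depends on their bit. An arbitrarily small error then hides the bit. One might hope that such a bit can be filled in by any compatible NAT, without harm to the CPT.

Theorem 1 refutes this, even when all entries with three active causes are known. The main contribution is Theorem 2: entries with up to $k\ge4$ active causes control the whole CPT, and the worst amplification of error is of order $n/k$. Theorem 3 gives an extraction algorithm that replaces some pairs by sets of four causes. Theorem 4 limits every method that reads few entries.

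Several tools come from earlier work. PCI patterns are cographs (Corneil, Lerchs, and Stewart Burlingham 1981), and we complete partial patterns by the cograph sandwich algorithm of Golumbic, Kaplan, and Shamir (1995). The evaluation of read-once formulas by maximal cliques goes back to Gurvich (1977). Our four-cause obstruction is the *medial* rule of proof theory (Brünnler and Tiu 2001). Straßburger (2007) and Das and Straßburger (2016) study that rule through pairwise patterns, and Lemma 2 is in the spirit of their arguments. Volkovich (2016) characterizes arithmetic read-once formulas by restrictions to three variables, but the other variables are fixed rather than deleted, and the result is exact. We know of no earlier bound on a whole NAT CPT from inexact entries with few active causes.

## Background

Let $C$ be a set of $n$ causes of an effect. Variables are binary until the last section. For nonempty $S\subseteq C$, the *entry* $f(S)$ is the probability that the effect is active when exactly the causes in $S$ are active. Its *order* is $|S|$. We write
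$$\|f-g\|_k=\max_{1\le|S|\le k}|f(S)-g(S)|.$$

A NAT $T$ is a tree of gates in which each cause is an input once. A *direct* gate multiplies the success probabilities of its inputs, and a *dual* gate multiplies their failure probabilities. A *NAT model* $(T,p)$ adds single-causal probabilities $p_x\in[0,1]$. To evaluate $f(S)$, causes outside $S$ are deleted, together with gates left without input. The bit $pci(x,y)$ is $u$ (undermining) if the paths from $x$ and $y$ first meet at a direct gate, and is $r$ (reinforcing) otherwise. We also say that the pair $xy$ is $u$ or $r$.

An *outcome* $\xi\in\{0,1\}^C$ makes each cause a *success* (1) or a *failure* (0). Read direct gates as $\wedge$ and dual gates as $\vee$, and let $T_S(\xi)$ be the value of the formula left after the deletion. Then $f(S)=\mathbb E\,T_S(\xi)$, where the $\xi_x$ are independent with means $p_x$. By coupling,
$$\text{replacing $p$ by $q$ changes $f(S)$ by at most }\textstyle\sum_{x\in S}|p_x-q_x|.\tag{1}$$

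A bipartition $\{X,Y\}$ into nonempty sets is *$u$-uniform* if all pairs across it are $u$. A *$u$-clique* is a set whose pairs are all $u$. The same terms are used for $r$. The following facts are known.

**Lemma 1** *Let $T$ be a NAT and $S\subseteq C$ be nonempty.*

*(a) If $|S|\ge2$, then $S$ has a uniform bipartition. If $\{X,Y\}$ is a $u$-uniform bipartition of $S$, then $T_S=T_X\wedge T_Y$. If it is $r$-uniform, then $T_S=T_X\vee T_Y$. Hence $T_S$ depends only on the bits within $S$.*

*(b) $T_S(\xi)=1$ iff some maximal $u$-clique of $S$ consists of successes. $T_S(\xi)=0$ iff some maximal $r$-clique of $S$ consists of failures.*

*(c) The $u$-pairs among four causes never form a path with three edges.*

*(d) Fixing some variables turns $T_S$ into a constant or into $T_U$, for a set $U\subseteq S$ of unfixed causes.*

Proof: Part (a) follows from Theorems 1 and 2 of Xiang (2017), applied to the NAT restricted to $S$. Parts (b) and (d) follow from (a) by induction. Part (c) holds since the path has no uniform bipartition. □

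## Crossed Quartets in NATs

**Example 1** *Consider the NATs*
$$M=(a\wedge b)\vee(c\wedge d),\qquad M'=(a\vee c)\wedge(b\vee d),$$
*with $p_a=p_d=1$ and $p_b=p_c=0$. They differ only in the bits of $ad$ and $bc$. In both models, the entries of order at most three that equal 1 are*
$$a,\ d,\ ac,\ ad,\ bd,\ abd,\ acd,$$
*and the others equal 0. Yet the entry $abcd$ is 0 in $M$ and 1 in $M'$.*

The difference can be spread over the whole CPT.

**Theorem 1** *For every $\gamma>0$, there are NAT models over the same causes, with single-causal probabilities in $\{0,1\}$, whose CPTs satisfy $\|f-g\|_3=0$ and differ by 1 on at least a fraction $1-\gamma$ of the entries.*

Proof: Form a group by feeding $w$ copies of $M$ into a direct gate. Feed $t=\lceil(32/17)^w\rceil$ groups into a dual gate. This defines $f$, and the same construction with $M'$ defines $g$. An entry of order at most three activates no copy fully, so $\|f-g\|_3=0$.

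Let $S$ be uniformly random. A group has an active cause and value 1 iff each copy is inactive or has value 1, and not all copies are inactive. This has probability $(8/16)^w-16^{-w}$ under $f$ and $(9/16)^w-16^{-w}$ under $g$. As $w$ grows, $t$ times the former tends to 0, and $t$ times the latter tends to infinity. Hence $f(S)=0$ and $g(S)=1$ with probability tending to 1. □

The values 0 and 1 are not essential. If they are replaced by $\varepsilon$ and $1-\varepsilon$, then (1) gives $\|f-g\|_3\le6\varepsilon$, while the opposite entries still differ by at least $1-2n\varepsilon$.

We now show that, for a fixed outcome, Example 1 is the only obstruction.

**Definition 1** *Given a NAT and an outcome, a crossed quartet consists of successes $a,d$ and failures $b,c$ such that $ab$ and $cd$ are $u$, and $ac$ and $bd$ are $r$.*

By Lemma 1(c), the pairs $ad$ and $bc$ of a crossed quartet $Q$ have the same bit. The NAT restricted to $Q$ is therefore $M$ or $M'$, and
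$$T_Q(\xi)=1\iff pci(a,d)=u\iff pci(b,c)=u.\tag{2}$$

**Lemma 2** *Let $\xi$ be an outcome. Suppose that NATs $T$ and $T'$ agree on every pair made of a success and a failure, and on the pair of successes of every crossed quartet. Then $T_S(\xi)=T'_S(\xi)$ for all nonempty $S$.*

Proof: Suppose that $T_S(\xi)=1$ and $T'_S(\xi)=0$. Within $S$, take a maximal $u$-clique $K$ of $T$ made of successes, and a maximal $r$-clique $J$ of $T'$ made of failures. The NATs agree between $K$ and $J$. For $x\in K$, let $N(x)=\{y\in J:pci(x,y)=u\}$. This set is nonempty since $J$ is maximal.

Choose $a\in K$ with $N(a)$ minimal under inclusion, and choose $b\in N(a)$. Since $K$ is maximal, some $d\in K$ has $b\notin N(d)$. By the choice of $a$, there is $c\in N(d)\setminus N(a)$. Thus $a,b,c,d$ form a crossed quartet. In $T$, the pair $ad$ is $u$. In $T'$, the pair $bc$ is $r$, and by (2) so is $ad$. This is a contradiction. □

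## Stability of NAT Models

**Theorem 2** *Let $4\le k\le n$ and $0\le\delta\le1$. If the CPTs of two NAT models over $n$ causes satisfy $\|f-g\|_k\le\delta$, then*
$$\|f-g\|_n\le 500\,\frac nk\,\delta .$$
*Conversely, there are two noisy-OR models with $\|f-g\|_k\le\delta$ and $\|f-g\|_n\ge1-\exp(-n\delta/k)$.*

For the converse, take a single dual gate, with all $p_x=0$ in one model and all $p_x=\delta/k$ in the other.

For the upper bound, let the models be $(T,p)$ and $(T',p')$. We may assume $\delta\le1/500$. Every entry is the full entry of the models restricted to its active causes, so it suffices to bound $|f(C)-g(C)|$. Put
$$m=\lceil n/\lfloor k/2\rfloor\rceil\le3.5\,n/k,\qquad p(X)=\textstyle\sum_{x\in X}p_x.$$

The plan is to round to 0 or 1 every cause on which the structures disagree. Paying for each cause separately would cost $O(n\delta)$. To save the factor $k$, we pay only for one well-chosen clique, and we test about $k/2$ of its causes in a single entry.

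A pair is *disputed* if $T$ and $T'$ give it different bits. A cause is disputed if it belongs to a disputed pair. A disputed cause $x$ is *weak* if $p_x,p'_x\le3\delta$, and *strong* if $p_x,p'_x\ge1-3\delta$. An outcome is *typical* if all weak causes fail and all strong causes succeed.

**Lemma 3** *The causes of a disputed pair are both weak or both strong. For a typical outcome $\xi$, no crossed quartet has a disputed pair, and $T_S(\xi)=T'_S(\xi)$ for all nonempty $S$.*

Proof: Under $p$, the two gate types give entries for $xy$ that differ by
$$w_{xy}=p_x(1-p_y)+p_y(1-p_x).\tag{3}$$
If $xy$ is disputed, (1) gives $w_{xy}\le3\delta$. Since $w_{xy}\ge\min(p_x,1-p_x)$, the value $p_x$ is within $3\delta$ of 0 or 1. So is $p_y$. They are at the same end, since otherwise $w_{xy}\ge(1-3\delta)^2$. The same holds for $p'$, and $|p_x-p'_x|\le\delta$. This proves the first claim.

Under a typical outcome, a success and a failure are therefore never a disputed pair. Suppose that a crossed quartet $Q$ has a disputed pair. By (2), both $ad$ and $bc$ are disputed, and $T_Q(\xi)\ne T'_Q(\xi)$. Then $a,d$ are strong and $b,c$ are weak. By (1), $f(Q)$ and $g(Q)$ are within $12\delta$ of these opposite values. Hence $\delta\ge1-24\delta$, which is false. Lemma 2 gives the last claim. □

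We next treat sets on which the structures agree.

**Lemma 4** *If $S$ contains no disputed pair, then $|f(S)-g(S)|\le\delta\lceil2|S|/k\rceil$.*

Proof: We use induction, the case $|S|\le k$ being given. Otherwise, pass repeatedly to the larger side of a uniform bipartition until reaching a set $A$ with $k/2<|A|\le k$. Then $T_S=T'_S$ depends on the causes in $A$ only through $T_A$. Let $\Phi_i$ be $T_S$ with all of $A$ fixed to $i\in\{0,1\}$. By independence,
$$f(S)=(1-f(A))\,\mathbb E_p\Phi_0+f(A)\,\mathbb E_p\Phi_1,$$
and likewise for $g$. Hence
$$|f(S)-g(S)|\le\delta+\max_i|\mathbb E_p\Phi_i-\mathbb E_{p'}\Phi_i|.$$
By Lemma 1(d), each $\Phi_i$ is constant or is $T_U$ with $|U|<|S|-k/2$. Induction completes the proof. □

The next structure lets one entry expose many disputed causes together.

**Definition 2** *A $T$-probe is a possibly empty family of disjoint sets $\{y_j\}\cup L_j$ of weak causes, with $L_j\ne\emptyset$ and $y_j\notin L_j$. The $y_j$ are its centers and $L=\bigcup_jL_j$ is its body. It satisfies the following.*

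1. *In $T$, each $y_j$ is $u$ with all of $L_j$, and causes in different sets of the family are $r$.*
2. *In $T'$, every center is $r$ with every cause of the body.*

*A $T'$-probe is defined by exchanging $T$ and $T'$.*

Every subset of a body is a body, after centers with empty $L_j$ are dropped.

**Lemma 5** *If the body $L$ of a probe of either kind is an $r$-clique of $T$, then $p(L)\le3.1\,m\delta$.*

Proof: We first show by induction that $f(L)\le3\delta$ when $1\le|L|\le k/2$. For one cause this holds by weakness. Adding a weak cause to an $r$-clique raises $f$ by at most $3\delta$. So we may assume $f(L)\le6\delta$, and both $f(L)$ and $g(L)$ are below $1/4$.

Let $\varphi$ be the CPT of the NAT in condition 1, and $\psi$ the other CPT. Let $Y$ be the set of centers, so that $|L\cup Y|\le k$. Condition 1 gives $1-\varphi(L)=\prod_j(1-\varphi(L_j))$ and
$$\varphi(L\cup Y)\le3\delta\sum_j\varphi(L_j)\le-3\delta\ln(1-\varphi(L))\le3\delta\ln\tfrac43\le\delta .$$
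Condition 2 gives $\psi(L)\le\psi(L\cup Y)\le2\delta$. Hence $\varphi(L)\le3\delta$, and $f(L)\le3\delta$ for either kind of probe.

Since $L$ is an $r$-clique of $T$, we obtain $p(L)\le-\ln(1-3\delta)\le3.1\,\delta$. An arbitrary body is a union of at most $m$ disjoint bodies of size at most $k/2$. □

For the next two lemmas, fix a typical outcome $\xi$. Call $S$ *false* if $T_S(\xi)=0$. By Lemma 3, this is equivalent to $T'_S(\xi)=0$. The *rows* of $S$ are the connected components of the graph of $u$-pairs of $T$ on $S$. The *columns* of $S$ are those of $T'$.

**Lemma 6** *Suppose that $S$ is false and that no set is both a row and a column of $S$. Then $T$ has a maximal $r$-clique $I$ of $S$ made of weak causes, and $S$ contains a $T$-probe and a $T'$-probe, with bodies $L,L'\subseteq I$, such that*
$$p(I)\le8\,p(L)+13\,p(L').$$

Proof: All rows and columns are false by Lemma 1(a). Call a row *split* if it meets at least two columns, and a column split if it meets at least two rows. By assumption, each unsplit row lies in a split column.

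*Step 1: two causes that share a row or column, are $u$ in the corresponding NAT, and are separated by the other partition are weak.* By symmetry, let $xy$ be $u$ in $T$, with $x$ and $y$ in different columns. The pair is disputed. Suppose that both causes are strong. The column of $x$ has a maximal $r$-clique of $T'$ made of failures. So it contains a failure $x'$ such that $xx'$ is $u$ in $T'$. Choose $y'$ likewise. Then $x,x',y',y$ form a crossed quartet with a disputed pair, contrary to Lemma 3.

*Step 2: candidate centers.* A split row $A$ has a $u$-uniform bipartition in $T$. We name its sides $R_A$ and $A\setminus R_A$, and choose $y_A^1,y_A^2\in A\setminus R_A$, so that each $x\in R_A$ lies in a different column from at least one of them. If some side meets two columns, let it be $A\setminus R_A$ and choose from two columns. Otherwise the sides lie in different columns, and we take $y_A^1=y_A^2$.

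For a split column $B$, define $R_B,y_B^1,y_B^2$ symmetrically, using $T'$ and rows. By Step 1, all causes in $R_A$ and $R_B$ are weak. Fix also $y_B^3\in R_B$.

*Step 3: the clique.* In each split row $A$, take a maximal $r$-clique of $T$ in $R_A$. It is also maximal in $A$. In each unsplit row $A\subset B$, take a maximal $r$-clique of $T$ that contains $y_B^3$ if $y_B^3\in A$. The union $I$ is a maximal $r$-clique of $S$.

Let $I_1$ be the part of $I$ in split rows. Let $I_2$ consist of those $x\in I\setminus I_1$, with column $B$, for which some $y_B^i$ lies in another row and is $u$ with $x$ in $T'$. The causes in $I_1\cup I_2$ are weak by Step 1.

Let $I_3$ be the rest of $I$, and let $x\in I_3$ have column $B$. By Step 2, $x\notin R_B$. So $x$ is $u$ with $y_B^3$ in $T'$, and $y_B^3$ must lie in the row of $x$. Hence $y_B^3\in I$. The pair $xy_B^3$ is disputed, and $x$ is weak.

*Step 4: the probes.* Color the columns black or white by independent fair coins. In each split row $A$, choose $y=y_A^i$ with $i$ uniform in $\{1,2\}$. If the column of $y$ is black, attach to $y$ the causes of $I_1\cap A$ in white columns. Drop centers with nothing attached. The remaining centers are weak by Step 1. Condition 1 holds since different centers use different rows. Condition 2 holds since centers and body use different columns. This $T$-probe contains each $x\in I_1$ in its body with probability at least $\frac12\cdot\frac14$. So some choice has $p(L)\ge p(I_1)/8$.

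Next color the rows. In each split column $B$, choose $y=y_B^i$ with $i$ uniform in $\{1,2,3\}$. If the row of $y$ is black, attach the causes of $I_2\cap B$ that lie in white rows and are $u$ with $y$ in $T'$. In the same way, some choice gives a $T'$-probe whose body has weight at least $p(I_2)/12$.

Finally, attach each nonempty $I_3\cap B$ to $y_B^3$. Centers and body all lie in $I$, so this is a $T'$-probe with body $I_3$. Let $L'$ be the heavier body of the two $T'$-probes. Then $p(I_2)+p(I_3)\le13\,p(L')$. □

**Lemma 7** *Let $S$ be false. Then $T$ has a maximal $r$-clique $I$ of $S$ made of failures, and $S$ contains a $T$-probe and a $T'$-probe, with bodies $L,L'\subseteq I$, such that*
$$p(I^*)\le8\,p(L)+13\,p(L').$$
*Here $I^*$ is the set of causes of $I$ that belong to a disputed pair within $S$.*

Proof: We use induction. If $|S|=1$, take $I=S$ and empty probes. Otherwise, one of the following cases applies.

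*Case 1: some bipartition is $u$-uniform in both NATs.* One side is false, and we use its clique and probes. The clique is maximal in $S$, and no pair across the bipartition is disputed.

*Case 2: some bipartition is $r$-uniform in both NATs.* Both sides are false. Take the unions of their cliques, of their $T$-probes, and of their $T'$-probes. The unions remain probes since all pairs across are $r$ in both NATs. The inequalities add.

*Case 3: neither of the above holds, and $S$ is not both a row and a column.* A proper subset that is both would give Case 2. So Lemma 6 applies.

*Case 4: Case 1 fails, and $S$ is both a row and a column.* Let $\mathcal A$ be the components of the graph of $r$-pairs of $T$ on $S$, and $\mathcal B$ those of $T'$. By Lemma 1(a), each family has at least two members, and $T_S=\bigwedge_{A\in\mathcal A}T_A$. So some member of $\mathcal A$ is false. No set belongs to both families, since Case 1 fails.

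Suppose that a false $A\in\mathcal A$ meets two members of $\mathcal B$. Then $A$ is its own only column. It has at least two rows, because its $r$-graph in $T$ is connected. Lemma 6 applies to $A$, and its clique is maximal in $S$.

Otherwise, take a false $A\in\mathcal A$, which is a proper subset of some $B\in\mathcal B$. Then $B$ is false, as $T_B=T_A\wedge T_{B\setminus A}$. By the symmetric argument, $B$ has one row and at least two columns. Lemma 6 applied to $B$ gives a clique $I$, which lies in a single $A'\in\mathcal A$. By Lemma 1(b), $A'\cap B$ is false. If $A'\not\subseteq B$, then $T'_{A'}=T'_{A'\cap B}\wedge T'_{A'\setminus B}$. This makes $A'$ a false set that meets two members of $\mathcal B$, which was excluded. Hence $A'\subseteq B$, and $I$ is maximal in $A'$ and in $S$. □

Proof of the upper bound in Theorem 2: Draw $\xi$ according to $p$. Obtain a typical outcome $\xi^\circ$ by setting weak causes to 0 and strong causes to 1. Condition on the undisputed causes, which fixes $\xi^\circ$.

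If $T_C(\xi^\circ)=0$, take $I$ from Lemma 7 with $S=C$. The causes in $I\setminus I^*$ fail in $\xi$ as well. So $T_C(\xi)=0$ unless a cause in $I^*$ succeeds. By Lemma 5, this has probability at most $21\cdot3.1\,m\delta\le66\,m\delta$.

If $T_C(\xi^\circ)=1$, exchange the gate types in both NATs and exchange success with failure. This replaces $f,g$ by $1-f,1-g$ and preserves the hypothesis, so the same bound holds. By symmetry between the two models,
$$|f(C)-\mathbb E_pT_C(\xi^\circ)|\le66\,m\delta,\qquad|g(C)-\mathbb E_{p'}T'_C(\xi^\circ)|\le66\,m\delta .$$

By Lemma 3, $T_C(\xi^\circ)$ and $T'_C(\xi^\circ)$ are the same function of the undisputed causes. By Lemma 1(d), this function is constant or is $T_U=T'_U$ for a set $U$ of undisputed causes. The two expectations are thus equal, or are $f(U)$ and $g(U)$. By Lemma 4, they differ by at most $m\delta$. The total is at most $133\,m\delta\le500\,n\delta/k$. □

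In particular, suppose that a target CPT $h$ is within $\delta$ of a NAT model $f$ on entries of order at most $k$, where $4\le k\le n$. Every NAT model $g$ that minimizes $\|h-g\|_k$ then satisfies $\|f-g\|_n\le1000\,n\delta/k$, whether or not its structure is the true one.

## NAT Extraction by Quartets

For $k=4$, no search over NATs is needed. The first algorithm completes a partial pattern $P$ over a set $X$ by bipartition. It is the sandwich algorithm of Golumbic, Kaplan, and Shamir (1995). Adjacent gates of the same type in its output are merged.

**Algorithm 1** *CompleteNat*$(X,P)$

1. if $|X|=1$, return its cause;
2. if the known $u$-pairs do not connect $X$, let $Y$ be one of their components, and set type = dual;
3. else let $Y$ be a component of the known $r$-pairs on $X$, and set type = direct;
4. return a gate of that type with inputs *CompleteNat*$(Y,P)$ and *CompleteNat*$(X\setminus Y,P)$;

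The main algorithm takes access to a target CPT $h$ and an error bound $\delta$.

**Algorithm 2** *SetNatByQuartets*$(h,\delta)$

1. call $x$ *low* if $h(x)\le5\delta$, and *high* if $h(x)\ge1-5\delta$;
2. set $q_x=0$ for low $x$, $q_x=1$ for high $x$, and $q_x=h(x)$ otherwise;
3. for each pair $xy$ that is neither both low nor both high, record $r$ in $P$ if $h(xy)>(h(x)+h(y))/2$, and record $u$ otherwise;
4. for each pair $ad$ of high causes, look for low causes $b,c$ with $ab,cd$ recorded as $u$ and $ac,bd$ recorded as $r$;
5. if they exist, take one such choice, and record $ad$ as $u$ if $h(abcd)>1/2$ and as $r$ otherwise;
6. return the model (*CompleteNat*$(C,P)$, $q$);

**Example 2** *Take Example 1 with $p_a=p_d=0.998$, $p_b=p_c=0.002$ and $\delta=0.01$. The entries $ad$ of $M$ and $M'$ differ by less than $0.004$, as do the entries $bc$. Line 3 records the other four pairs. Line 5 reads the entry $abcd$, whose true value is about $0.004$ for $M$ and $0.996$ for $M'$. In the first case it records $ad$ as $r$, and CompleteNat returns $M$. In the second case it records $u$, and CompleteNat returns $M'$.*

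## Soundness Analysis

**Theorem 3** *Let $f$ be the CPT of a NAT model, and let $\|h-f\|_4\le\delta<1/50$. Then SetNatByQuartets$(h,\delta)$ reads at most $n(n+1)/2$ entries and uses $O(n^3)$ operations. The CPT $g$ of its output satisfies $|f(S)-g(S)|\le6|S|\delta$ for every $S$.*

Proof: Let the model of $f$ be $(T,p)$. Then $|p_x-q_x|\le6\delta$ for all $x$. We first show that all recorded bits are bits of $T$.

For a pair in line 3, $\max(p_x,p_y)>4\delta$ and $\min(p_x,p_y)<1-4\delta$. If one of the two values lies in $(4\delta,1-4\delta)$, then (3) gives $w_{xy}>4\delta$. Otherwise they lie at opposite ends, and $w_{xy}\ge(1-4\delta)^2>4\delta$. The quantity $f(xy)-(p_x+p_y)/2$ equals $w_{xy}/2$ for bit $r$ and $-w_{xy}/2$ for bit $u$. Its estimate from $h$ errs by at most $2\delta$, so the sign is correct.

In line 5, (1) and (2) put $h(abcd)$ within $25\delta<1/2$ of 1 if $ad$ is $u$, and of 0 if $ad$ is $r$. So this bit is correct too.

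Since $T$ has a uniform bipartition of every $X$ with $|X|\ge2$, the known $u$-pairs or the known $r$-pairs fail to connect $X$. Hence CompleteNat halts with a NAT $T'$ that has all recorded bits.

Consider any outcome in which low causes fail and high causes succeed. Every pair made of a success and a failure was recorded in line 3. In a crossed quartet, either $ad$ or $bc$ was recorded in line 3, or $a,d$ are high and $b,c$ are low, and $ad$ was recorded in line 5. By (2), the NATs agree on $ad$ in each case. Lemma 2 now shows that $(T',q)$ and $(T,q)$ have the same CPT. The error bound follows from (1).

One entry is read per cause, and at most one per pair. In line 4, $b$ and $c$ can be sought separately, in $O(n)$ operations per pair. CompleteNat makes $O(n)$ calls, each of cost $O(n^2)$. □

By Theorem 2, this error is optimal up to a constant for methods confined to entries of any fixed order $k\ge4$. Entries of higher order help little unless very many are read.

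**Theorem 4** *Let $n\ge2$, $N\ge1$ and $0<\delta\le1$. Consider a randomized method that adaptively reads at most $N$ entries of $h$, of any order. Suppose that, for every NAT model $f$ and every $h$ with $\|h-f\|_n\le\delta$, it outputs a table within $E$ of $f$ on all entries with probability at least $2/3$. Then*
$$E\ge\tfrac12\bigl(1-\exp(-\lfloor n/2\rfloor\delta/t)\bigr),\qquad t=\lceil\log_2N\rceil+2 .$$

Proof: Choose $A\subset C$ uniformly among sets of size $\lfloor n/2\rfloor$. Feed a noisy-OR over $A$ and a noisy-OR over $C\setminus A$ into a direct gate. Set $p_x=\delta/t$ on $A$ and $p_x=0$ elsewhere. The CPT $f_A$ vanishes except on subsets of $A$. Obtain $h_A$ by setting the entries of order at most $t$ to 0. Then $\|h_A-f_A\|_n\le\delta$.

The zero table is also the CPT of a NAT model. Run the method on it and on $h_A$, with the same random bits. The runs coincide unless the first one reads a subset of $A$ of size above $t$. This has probability at most $N2^{-t}\le1/4$. Since $\frac13+\frac13+\frac14<1$, for some $A$ a single output is within $E$ of both 0 and $f_A(A)$ at the entry $A$. Hence $2E\ge f_A(A)=1-(1-\delta/t)^{\lfloor n/2\rfloor}$. □

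For polynomial $N$, this gives $E=\Omega(\min\{1,n\delta/\log n\})$.

## Remarks

Unreadable PCI bits can decide almost every entry of a NAT CPT. Entries with three active causes do not repair the loss, while entries with four do. In general, entries of order up to $k\ge4$ control the CPT with an amplification of order $n/k$.

The stability bound carries over to multi-valued NAT models. Fix an effect intensity $e^l$ and one active value for each cause. By the gate equations, the probabilities $P(e\ge e^l\leftarrow\underline s^+)$ form the CPT of a binary NAT model. Theorem 2 applies to each such choice, and so it holds unchanged for these cumulative probabilities.

Some questions remain. Our model has no persistently active cause, and with one the low-order entries would no longer be available. We have no efficient algorithm that attains the error $O(n\delta/k)$ when $k$ grows with $n$. A factor $\log n$ separates Theorems 3 and 4, and the constant 500 has not been optimized. The guarantees are worst-case, and the algorithm has not been evaluated experimentally.
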